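\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,mathtools,dsfont,enumerate}
\usepackage[textheight=611pt,textwidth=456pt,centering]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathds{R}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\blk}{\mathcal{B}}
\newcommand{\BS}{\mathrm{BS}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\define}{\coloneqq}
\newcommand{\suchthat}{\,:\,}
\newcommand{\T}{^\top}
\newcommand{\id}{\mathds{I}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[Extreme infeasibility certificates from one projection]{Extreme
infeasibility certificates of semidefinite systems from one projection}
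\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Kellner, Pfetsch and Theobald extended one direction of the Gleeson--Ryan
  theorem to semidefinite systems: the index set of an irreducible
  infeasible block subsystem is the block support of an extreme point of the
  alternative spectrahedron. Their proofs obtain a certificate of
  infeasibility from strong duality and then pass to an extreme one by the
  structure theory of closed convex sets.

  We give a short proof that needs neither ingredient. Relax the subsystem
  until it is barely strictly feasible, and take a smallest perturbation
  that destroys strict feasibility. Up to scaling, this perturbation is the
  required extreme point. That it is a certificate and that it is extreme
  follow from the same first-order inequality.
\end{abstract}

\maketitle

\section{Introduction}

An infeasible system of linear inequalities can be explained in two ways: by
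an irreducible infeasible subsystem (IIS), or by a certificate as in Farkas'
Lemma. Gleeson and Ryan~\cite{GR} linked the two by identifying the IISs with
the supports of the vertices of the polyhedron of certificates. For
semidefinite block systems, this polyhedron becomes the alternative
spectrahedron. The main theorem of Kellner, Pfetsch and
Theobald~\cite[Theorem~3.5]{KPT} says that each IIS is still the block
support of an extreme point. They also show that the converse fails.

Two proofs are given in~\cite{KPT}, and we know of no other. Both have two
stages. First, a certificate is supplied by the semidefinite Farkas Lemma.
This lemma is derived in~\cite[Proposition~2.1]{KPT} from strong duality for
an auxiliary pair of semidefinite programs; Klep and
Schweighofer~\cite[Lemmas~3.1.1 and~3.1.2]{KS}, who attribute it to Sturm,
derive it from a separation theorem. Second, an extreme certificate is
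obtained. For this, the first proof uses the representation of a closed
convex set by extreme points and directions, together with
Carath\'eodory's Theorem~\cite[Theorems~18.5 and~17.1]{Roc}. The shorter
second proof uses the theorem that a nonempty closed convex set without lines
has an extreme point.

This raises the question whether an extreme certificate can be written down
directly. In Section~\ref{sec:main} we do so by a single nearest-point
construction. The proof does not invoke duality, separation, Farkas' Lemma
or any theorem on extreme points, and it contains no procedure that turns one
certificate into another. Both stages are replaced by the first-order
condition at the nearest point, applied in four kinds of directions.

The underlying geometry is classical. Projecting an \emph{exterior} point
onto a convex cone is the textbook way to obtain a certificate, but the
result need not be extreme; see Example~\ref{ex:disc}. We project an
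\emph{interior} point onto the complement of the cone. Projections of this
kind were studied by Briec~\cite{Bri} and Mangasarian~\cite{Man}, and
smallest perturbations that destroy feasibility define Renegar's distance to
infeasibility~\cite{Ren}. Extremality reflects the familiar fact that a
convex set has only one supporting hyperplane where an inscribed ball touches
its boundary. This fact is the polar counterpart of the farthest-point
argument in Straszewicz's Theorem (see~\cite[Theorem~18.6]{Roc}). Our
contribution is to place the ball so that this one step proves the theorem.

Section~\ref{sec:blocks} fixes the notation. Section~\ref{sec:unique} is a
brief supplement on the uniqueness criterion of~\cite{KPT}, and
Section~\ref{sec:conclusions} concludes.

\section{Block Systems and Their Certificates}
\label{sec:blocks}

Let $\sym^n$ be the space of real symmetric $n \times n$ matrices, with inner
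product $M \bullet Y = \tr(MY)$, Frobenius norm
$\norm{M} = \sqrt{M \bullet M}$ and identity matrix $\id$. We write
$M \succeq 0$ if $M$ is positive semidefinite (psd) and $M \succ 0$ if it is
positive definite. Every psd matrix $Y \neq 0$ satisfies
\begin{equation}\label{eq:psd}
  \tr(Y) \geq \norm{Y}
  \qquad\text{and}\qquad
  M \bullet Y > 0 \ \text{ for all } M \succ 0,
\end{equation}
as one sees in an orthonormal basis in which $Y$ is diagonal.

Fix a partition of $[n] = \{1, \dots, n\}$ into nonempty blocks
$B_1, \dots, B_k$, and let $\blk \subseteq \sym^n$ be the space of matrices
that are block-diagonal for this partition. The $j$th diagonal block of $M$
is denoted by $M_{B_j}$. For $A_0, \dots, A_m \in \blk$ we study the system
\[
  \Sigma: \quad A(y) \define A_0 - \sum_{i=1}^m y_i A_i \succeq 0,
  \qquad y \in \R^m .
\]
The following notions are those of~\cite{KPT}.

\begin{definition}
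  Let $I \subseteq [k]$.
  \begin{enumerate}[(a)]
  \item The subsystem indexed by $I$ is \emph{weakly feasible} if for each
    $\varepsilon > 0$ some $y$ satisfies
    $(A(y) + \varepsilon \id)_{B_j} \succeq 0$ for all $j \in I$. Otherwise
    it is \emph{weakly infeasible}.
  \item It is an \emph{IIS} if it is weakly infeasible, while each proper
    subset of $I$ indexes a weakly feasible subsystem.
  \item The \emph{block support} of a matrix $Y$ is
    $\BS(Y) \define \{j \in [k] \suchthat Y_{B_j} \neq 0\}$.
  \item The \emph{alternative spectrahedron}, whose elements we call
    \emph{certificates}, is
    \[
      S(\Sigma) \define \{Y \in \blk \suchthat Y \succeq 0,\;
      A_0 \bullet Y = -1,\; A_i \bullet Y = 0 \text{ for } i \in [m]\}.
    \]
  \end{enumerate}
\end{definition}

\begin{remark}
  Weak infeasibility in this sense is called strong infeasibility in much of
  the literature, for instance in~\cite{KS}. The restriction to
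  block-diagonal certificates is the convention
  of~\cite[Assumption~3.2]{KPT}. We do not need the assumption made there
  that each single block is weakly feasible.
\end{remark}

\section{Extreme Points of the Alternative Spectrahedron}
\label{sec:main}

\begin{theorem}[Kellner, Pfetsch and Theobald~\cite{KPT}]\label{thm:main}
  If $I \subseteq [k]$ indexes an IIS of $\Sigma$, then $I$ is the block
  support of some extreme point of $S(\Sigma)$.
\end{theorem}

The first paragraph of the proof is the same bookkeeping as in the second
proof in~\cite{KPT}. The rest replaces the two existence theorems used there.

\begin{proof}
  A sum of two psd blocks vanishes only if both do. Hence an extreme
  certificate of the subsystem, padded with zero blocks, is extreme in
  $S(\Sigma)$, and we may assume $I = [k]$. Then every $Y \in S(\Sigma)$ has
  block support $I$. Otherwise the subsystem indexed by $\BS(Y)$ would be
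  weakly feasible, so for each $\varepsilon > 0$ some $y$ would give
  $0 \leq (A(y) + \varepsilon \id) \bullet Y = -1 + \varepsilon \tr(Y)$,
  which is absurd. It remains to exhibit an extreme point.

  \smallskip
  \emph{Construction.} Consider the closed set
  \[
    F \define \Big\{ M \in \blk \suchthat
    M - \sum_{i=1}^m y_i A_i \not\succ 0 \text{ for all } y \in \R^m \Big\}.
  \]
  It contains $A_0 + s\id$ for some $s > 0$, by weak infeasibility, but not
  for large $s$. Let $\tau > 0$ be the largest such $s$, and put
  $t \define \tau + \tau/n$. Let $N$ be a point of $F$ nearest to
  $A_0 + t\id$, and set
  \[
    X \define A_0 + t\id - N .
  \]
  Since $A_0 + t\id \notin F$ and $A_0 + \tau\id \in F$, we have
  $0 < \norm{X} \leq \tau/\sqrt{n} < t$. Whenever $N + sD \in F$, the choice
  of $N$ gives $\norm{X - sD}^2 \geq \norm{X}^2$. Therefore
  \begin{equation}\label{eq:key}
    N + sD \in F \ \text{ for all } s \in (0,1)
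    \quad\Longrightarrow\quad D \bullet X \leq 0 .
  \end{equation}

  \emph{A multiple of $X$ is a certificate.} We stay in $F$ when we subtract
  a psd matrix of~$\blk$, add a multiple of $A_i$ with $i \in [m]$, or
  multiply by a positive number. So~\eqref{eq:key} applies to $D = -vv\T$
  for any vector $v$ supported in one block, to $D = \pm A_i$, and to
  $D = \pm N$. This yields, in turn,
  \[
    X \succeq 0, \qquad A_i \bullet X = 0 \quad (i \in [m]), \qquad
    N \bullet X = 0 .
  \]
  By the last equation and~\eqref{eq:psd},
  \[
    A_0 \bullet X = \norm{X}^2 - t \tr(X) \leq \norm{X}\,(\norm{X} - t) < 0 .
  \]
  Thus $cX \in S(\Sigma)$ for some $c > 0$.

  \smallskip
  \emph{This certificate is extreme.} Let $cX = \frac12 (Y + Z)$ with
  $Y, Z \in S(\Sigma)$. As $N \bullet X = 0$, we may assume
  $N \bullet Y \leq 0$. If $D \in \blk$ is orthogonal to $Y$, then
  \[
    \Big(N + sD - \sum_{i=1}^m y_i A_i\Big) \bullet Y = N \bullet Y \leq 0
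    \qquad\text{for all $s$ and $y$},
  \]
  so $N + sD \in F$ by~\eqref{eq:psd}. Applying~\eqref{eq:key} to $\pm D$
  shows that $X$ is orthogonal to every such~$D$, and hence is a multiple of
  $Y$. Now $A_0 \bullet (cX) = -1 = A_0 \bullet Y$ forces $cX = Y = Z$.
\end{proof}

\begin{remark}
  Irreducibility enters only in the first paragraph. The construction
  produces an extreme certificate for every weakly infeasible system, so the
  semidefinite Farkas Lemma is a by-product of the proof.
\end{remark}

The next example shows why it matters from which side one projects.

\begin{example}\label{ex:disc}
  Let $A(y) = \diag(-y,\, y-1,\, y-1)$ with blocks $B_1 = \{1\}$ and
  $B_2 = \{2,3\}$. The whole system is an IIS, and
  \[
    S(\Sigma) = \{\diag(1, W) \suchthat W \in \sym^2,\; W \succeq 0,\;
    \tr(W) = 1\}
  \]
  is a disc. The set $F$ consists of all $\diag(a, M)$ with
  $a + \lambda_{\min}(M) \leq 0$, so $\tau = \frac12$ and $t = \frac23$.

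  The textbook projection looks for the shortest $X = \diag(x, W)$ that makes
  $A(y) + X \succeq 0$ feasible, that is, with
  $x + \lambda_{\min}(W) \geq 1$. The solution is
  $\diag(\frac23, \frac13, \frac13)$, which scales to the center of the
  disc. Our construction looks for a shortest $X$ with
  $A_0 + \frac23 \id - X \in F$, that is, with
  $x + \lambda_{\max}(W) \geq \frac13$. The solutions are
  $\frac16 \diag(1, vv\T)$ for unit vectors $v \in \R^2$. They scale to
  exactly the extreme points of the disc.
\end{example}

\section{Unique Solutions of Block Systems}
\label{sec:unique}

The other theorem proved in~\cite{KPT} is a uniqueness criterion that extends
a result of Wang and Tang~\cite{WT}. It is independent of
Theorem~\ref{thm:main}, and we claim no new idea for it: the proof below is
that of~\cite{KPT} without the changes of coordinates. For $V \in \blk$, let
$\sigma^B_+(V)$ and $\sigma^B_-(V)$ count the blocks of $V$ that have a
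positive and a negative eigenvalue, respectively.

\begin{theorem}[{\cite[Theorem~4.1]{KPT}}]
  For an integer $r \geq 0$, the following are equivalent.
  \begin{enumerate}[(a)]
  \item If $X^0, X \in \blk$ are psd, $X^0$ has at most $r$ nonzero blocks,
    and $A_i \bullet X = A_i \bullet X^0$ for $i \in [m]$, then $X = X^0$.
  \item Every nonzero $V \in \blk$ orthogonal to $A_1, \dots, A_m$ satisfies
    $\sigma^B_+(V) > r$ and $\sigma^B_-(V) > r$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  If $X^0$ and $X$ violate~(a), then $V = X - X^0$ is psd on each block on
  which $X^0$ vanishes. So $\sigma^B_-(V) \leq r$, and $V$ violates~(b).
  Conversely, let $V$ violate~(b). After a change of sign,
  $\sigma^B_-(V) \leq r$. Split each block into its positive and negative
  spectral parts to get $V = V_+ - V_-$ with psd $V_\pm \in \blk$. Then $V_-$
  has $\sigma^B_-(V)$ nonzero blocks, so $X^0 = V_-$ and $X = V_+$
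  violate~(a).
\end{proof}

\section{Perspectives and Conclusions}
\label{sec:conclusions}

The semidefinite direction of the Gleeson--Ryan theorem needs only
elementary linear algebra and the existence of a nearest point in a nonempty
closed set. The simplification concerns the proof and not computation: $F$ is
the complement of a convex cone, so the projection is in general a nonconvex
problem. In particular, our argument does not address the question
from~\cite[Section~5]{KPT} whether one semidefinite program suffices to find
an IIS.

\end{document}
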